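# Sharp Bounds on the Number of Input Updates for MIMO Nonlinear Systems Whose Nominal Input Gain Depends on Unmeasured States

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how often a digital controller must change its input when the nominal input gain depends on the unmeasured zero-dynamics state, as Ha and Back (2019) allow. The system has $m\ge2$ inputs, a vector relative degree, input-to-state stable zero dynamics, and a stabilizing nominal state feedback. The true gain is within relative distance $\mu=e^{-\ell}<1$ of the nominal one, with no known bound on its rate of variation. The nominal singular values lie in $[1,\kappa]$, $\kappa\ge2$. Let
$$\mathcal N=m+\frac{m^2}{1+m\ell}\ln\Big(\kappa+\frac1{m\ell}\Big).$$
For every small $\epsilon$, we construct a controller that uses exact output samples and semi-globally recovers the nominal trajectory within $\epsilon$. It makes $O(\mathcal N+1/\ell)$ updates per time interval of length proportional to $\epsilon$. We then construct a plant on which no deterministic sampled-data controller improves this count by more than an absolute constant, however fast it samples. On that plant, steering the output from the unit ball to the $\epsilon$-ball takes $\Theta(\mathcal N+\ell^{-1}\ln(1/\epsilon))$ updates. It would take $\Theta(1+\ell^{-1}\ln(1/\epsilon))$ if the zero-dynamics state were measured. An example also shows that the theorem of Ha and Back fails as stated for such gains.

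## I. Introduction

Robust output feedback designs usually start from a nominal input gain, which tells the controller roughly where each input will push the outputs. With one input, the essential information is a sign. With many inputs it is a matrix, and a controller that lacks it must learn it from the response of the plant.

Several designs are available for multi-input multi-output (MIMO) nonlinear systems when this information is given. Back and Shim [1] use a disturbance observer under a sector condition, and Wang, Isidori and Su [2] use an extended high-gain observer. Both employ a constant nominal gain. Ha and Back [3] admit a nominal gain $\bar G(z,x)$ that depends on the whole state, including the zero-dynamics state $z$, and ask only that $\|I-G\bar G^{-1}\|\le\mu<1$.

Our aim is to determine the cost of this last generalization. Since $z$ is not measured, knowing the function $\bar G$ does not give its current value. The controller has to learn that value from responses that carry a relative error $\mu$. We measure the cost by the number of times the input changes. This measure does not depend on the structure of the controller, and it also bounds the number of samples from below.

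Unknown gains have a long history in adaptive control. Mårtensson [4] studies finite sets of matrices that contain a stabilizing direction for every invertible gain. Zhivoglyadov, Middleton and Fu [5] reduce the number of switchings by discarding many inconsistent models at once. Ho, Le, Doyle and Yue [6] give general mistake bounds, which are linear in the ratio of the size of the parameter set to a robustness margin. On the negative side, Chen and Hazan [7] prove an exponential regret bound, caused by an unknown drift matrix. Matrix-vector lower bounds such as [8] concern exact products, $m$ of which determine the matrix. To our knowledge, matching bounds in the dimension, the relative uncertainty and the condition number have not been available for the present problem.

There are three contributions. First, we construct a plant satisfying the assumptions of [3] on which every deterministic digital controller can be kept from moving one output for the first $\Omega(\mathcal N)$ updates. The construction uses the absence of a rate bound on the uncertainty in those assumptions. Second, we give a controller for the whole class whose update count is optimal on that plant, up to an absolute constant. Third, we show that the controller of [3] can suffer a finite escape time when $\bar G$ depends on $z$.

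Our two estimators adapt the second-order perceptron [9] and the center-of-gravity method [10]. The lower bound forces the controller to find many independent vectors near the kernel of a hidden matrix. That device comes from memory lower bounds in convex optimization [11], [12]. Here memory is unlimited, and the obstacle is the limited information in each response.

Section II states the problem. Section III contains the controller, the theorems and their proofs. Section IV gives the counterexample, and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $[x;y]$ for a stacked vector and $e_m$ for the last unit vector of $\mathbb R^m$. The letters $c,C$ denote positive absolute constants that may change between lines, and $f\asymp g$ means $cg\le f\le Cg$. The set $\mathcal G_\kappa$ consists of the real $m\times m$ matrices with singular values in $[1,\kappa]$. Its members with positive determinant form $\mathcal G_\kappa^+$.

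## II. Problem Formulation

Consider a system with $m\ge2$ inputs and vector relative degree $\{\nu_1,\dots,\nu_m\}$,
$$\dot z=F_0(z,x),\qquad \dot x=Ax+B\big(F(z,x)+G(z,x,t)u\big),\qquad y_i=x_{i1}.\tag{1}$$
Here $x=[x_1;\dots;x_m]\in\mathbb R^\nu$ with $x_i\in\mathbb R^{\nu_i}$, and $(A,B)$ consists of $m$ chains of integrators. The functions $F_0$ and $F$ are smooth and known. So is the invertible nominal gain $\bar G(z,x)$. The following assumptions are those of [3].

**Assumption 1.** The system $\dot z=F_0(z,x)$ is input-to-state stable with input $x$. ⋄

**Assumption 2.** A known locally Lipschitz feedback $U_r$ makes the origin of
$$\dot{\bar z}=F_0(\bar z,\bar x),\qquad \dot{\bar x}=A\bar x+B\big(F(\bar z,\bar x)+\bar G(\bar z,\bar x)U_r(\bar z,\bar x)\big)\tag{2}$$
globally asymptotically stable. ⋄

**Assumption 3.** The unknown gain $G$ is smooth, and $\|I-G(z,x,t)\bar G^{-1}(z,x)\|\le\mu$ everywhere, for a known $\mu\in(0,1)$. Such a $G$ is called *admissible*. ⋄

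A *digital controller* has a sampling period $\tau>0$ of the designer's choice. On $[j\tau,(j+1)\tau)$ it applies a constant input, which may be any deterministic function of the exact samples $y(0),\dots,y(j\tau)$. Memory, computation and input amplitude are unrestricted. A *hold* is a maximal interval on which the input is constant. The objective is to control (1) with as few holds as possible.

For $\kappa\ge2$, define
$$\ell=\ln\frac1\mu,\qquad \mathcal N=m+\frac{m^2}{1+m\ell}\ln\Big(\kappa+\frac1{m\ell}\Big).$$
Doubling or halving $\ell$ changes $\mathcal N$ by a factor of at most four.

The lower bounds are proved on the following plant. Let $z=(Z_1,Z_2,\vartheta)$, where $Z_1,Z_2$ are skew-symmetric $m\times m$ matrices and $\vartheta\in\mathbb R^m$. Put
$$\bar G(z)=e^{Z_1}\,{\rm diag}\{\kappa^{\sin^2\vartheta_1},\dots,\kappa^{\sin^2\vartheta_m}\}\,e^{Z_2}.$$
By the singular value decomposition, $\bar G$ maps some ball $\|z\|\le R$ onto $\mathcal G_\kappa^+$. Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with $\chi(s)=0$ exactly when $s\le0$. The plant is
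$$\dot z=-\chi\big(\|z\|^2-4R^2\|x\|^2\big)z,\qquad \dot x=G(z,x,t)u,\qquad y=x,\tag{3}$$
with $\|z(0)\|\le R$ and $\|x(0)\|\le1$.

When $\|z\|\ge4R\|x\|$, we have $\frac{d}{dt}\|z\|^2\le-2\chi(\frac34\|z\|^2)\|z\|^2$. This gives Assumption 1 by [13, Theorem 4.19]. With $U_r=-\bar G^{-1}(\bar z)\bar x$, the nominal output obeys $\dot{\bar x}=-\bar x$, and Assumption 2 follows from [13, Lemma 4.7]. Note that $z$ does not move while $\|x\|\ge1/2$.

## III. Main Result

We first describe the controller and state the theorems. The upper bounds are proved in Section III-B and the lower bounds in Section III-C.

### A. Proposed Controller

Call $h$ a *$\lambda$-response of $\Gamma$ to $v$* if $\|h-\Gamma v\|\le\lambda\|\Gamma v\|$. This is equivalent to
$$2h^\top\Gamma v\ge\|h\|^2+(1-\lambda^2)\|\Gamma v\|^2,\tag{4}$$
which implies $h^\top\Gamma v\ge\sqrt{1-\lambda^2}\,\|h\|\|\Gamma v\|$. For the design, fix
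$$\lambda=\mu^{1/4},\qquad \ell'=\ell/4,\qquad b=\sqrt{1-\lambda}.$$

**Estimator.** The estimator keeps a matrix $\hat\Gamma$. Given a desired unit direction $d$, it proposes a unit vector $v$ such that $\hat\Gamma v$ is a nonnegative multiple of $d$. If $\hat\Gamma$ is singular, a kernel vector is used. The estimator then receives a response $h$, which is a *miss* if $h^\top d<b\|h\|$. Only misses cause an update, by one of two rules.

*(E1) Case $m\ell'\ge1$.* Start with $P_0=I$ and $\hat\Gamma=0$. At the $n$th miss, multiply $(v,h)$ by a positive number so that the resulting pair $(v_n,h_n)$ satisfies $1+v_n^\top P_{n-1}^{-1}v_n=\lambda^{-1/2}$. Set $P_n=P_{n-1}+v_nv_n^\top$, and let $\hat\Gamma$ minimize
$$J_n(H)=\|H\|_F^2+\sum_{j\le n}\|Hv_j-h_j\|^2.$$

*(E2) Case $m\ell'<1$.* Let $\hat\Gamma$ be the centroid of a convex body of matrices, initially $\{H:\|H\|_F\le2\kappa\sqrt m\}$. At a miss, intersect the body with $\{H:w^\top Hv\ge0\}$, where $w=h/\|h\|-bd$.

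In the two cases, respectively, put
$$M=3m+\frac{4m\ln(2\kappa)}{\ell'},\qquad M=3m^2\ln\frac{80\kappa}{\sqrt{m\ell'}}.$$
In either case $M\le C\mathcal N$.

**Steering routine.** The routine reads samples in $\mathbb R^m$ and drives them from radius $r_1$ to a smaller radius $r_0>0$, using inputs of norm $\bar u$. Choose $\theta\in(0,b]$ with
$$\sqrt\lambda+\theta\le\lambda^{1/4},\qquad(1+2\theta)^{M+1}\le\min\{2,\lambda^{-1/4}\}.\tag{5}$$
Initialize the estimator and repeat the following *pass*.

1. Let $s$ be the current sample. Stop if $\|s\|\le r_0$. Otherwise obtain $v$ for $d=-s/\|s\|$.
2. Apply $u=\bar uv$ until the first sample $s'$ with $\|s'-s\|\ge b\|s\|$ or $\|s'\|\ge(1+\theta)\|s\|$.
3. Return $h=(s'-s)/(\bar ut)$ to the estimator, where $t$ is the duration of step 2.

**Output feedback.** Let $\|z(0)\|\le\delta_z$ and $\|x(0)\|\le\delta_x$. From now on, $(\bar z,\bar x)$ is the solution of (2) starting at $(0,x(0))$, and $\tilde x=x-\bar x$. By Assumptions 1 and 2, there is a compact set $\Omega$ that contains $(z,x)$ for as long as $\|\tilde x\|$ has stayed at most $1$.

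Let $\Lambda$ be block diagonal, with $i$th block the row of coefficients of $(s+1)^{\nu_i-1}$ in ascending order. Put $\sigma=\Lambda\tilde x$. Since $\sigma_i=(\frac d{dt}+1)^{\nu_i-1}\tilde x_{i1}$ and $\tilde x(0)=0$, there is $k_0\ge1$ with
$$\|\tilde x(t)\|\le k_0\sup_{[0,t]}\|\sigma\|.\tag{6}$$
Moreover $\dot\sigma=f+Gu$, where
$$f=\Lambda A\tilde x+F(z,x)-F(\bar z,\bar x)-\bar G(\bar z,\bar x)U_r(\bar z,\bar x).$$
Let $D>0$ bound $\|f\|$ when $\|\tilde x\|\le1$ and $(z,x)\in\Omega$. For a tolerance $\epsilon$, set
$$\delta=\frac{\epsilon}{8k_0},\qquad T=\frac{\epsilon}{8k_0D}.$$
The ratio $T/\epsilon$ does not depend on $\mu$, and it depends on $\bar G$ only through the vector field (2). For the plant (3), we may take $k_0=D=1$, so that $T=\epsilon/8$.

Choose $\tau$ so that $T/\tau$ is an integer larger than $\nu$. To estimate $x(j\tau)$, interpolate the last $\nu_i$ samples of each $y_i$ by a polynomial of degree less than $\nu_i$, and evaluate it and its derivatives at $j\tau$. Call this estimate $\hat x[j]$. Let $x_r$ be the $\bar x$-component of the solution of (2) starting at $(0,\hat x[\nu])$.

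At each time $T,2T,\dots$, the controller runs the steering routine on the samples $\Lambda(\hat x[j]-x_r(j\tau))$, with $r_0=\delta$ and $r_1=3\delta$. Outside these runs, $u=0$.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\delta_z,\delta_x>0$ be given. Scale the input and choose $\kappa\ge2$ so that $\bar G(\Omega)\subset\mathcal G_\kappa$. For every sufficiently small $\epsilon>0$, there are $\bar u$ and $\tau$ such that the following holds for all $\|z(0)\|\le\delta_z$, all $\|x(0)\|\le\delta_x$ and all admissible $G$. The state stays in $\Omega$,
$$\|x(t)-\bar x(t)\|\le\epsilon\qquad\forall t\ge0,\tag{7}$$
and every interval of length $T$ meets at most $C(\mathcal N+1/\ell)$ holds. □

Since $\bar x(t)\to0$ uniformly, Theorem 1 gives semi-global practical stability.

For the plant (3), let $N^*(\epsilon)$ be the least $N$ for which some digital controller guarantees $\|x(t)\|\le\epsilon$ at some time no later than the end of the $N$th hold. The guarantee must cover all the stated initial conditions and all admissible $G$.

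**Theorem 2.** Consider the plant (3) with any $m\ge2$, $\kappa\ge2$ and $\mu\in(0,1)$.

(a) For every digital controller and every $\eta>0$, there are an initial state $z(0)$ and an admissible $G$ such that, from $x(0)=e_m$, the last output satisfies $|y_m(t)-1|\le\eta$ throughout the first $\lceil c\mathcal N\rceil$ holds.

(b) For every $\epsilon\in(0,1)$,
$$N^*(\epsilon)\asymp\mathcal N+\frac{\ln(1/\epsilon)}{\ell}.$$
If the controller also measures $z$, the same formula holds with $1$ in place of $\mathcal N$.

(c) If a digital controller guarantees (7) with $\epsilon\le1/10$, then in the worst case at least $c(\mathcal N+1/\ell)$ holds meet $[0,4\epsilon]$. Thus the count in Theorem 1 is optimal on this plant up to an absolute constant. □

**Remark 1.** With no uncertainty, $m$ inputs identify a constant gain whatever its condition number. For any fixed $\mu\in(0,1)$, however, $\mathcal N$ is of order $m\ln\kappa$. For $\mu=1-1/m$ and $\kappa=2$, halving the output takes order $m$ holds if $z$ is measured, and order $m^2$ if it is not. ⋄

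### B. Stability analysis of the closed-loop system

The proofs use the following standard facts.

- **(F1)** A ball of radius $r$ in $\mathbb R^n$ has volume at most $(r\sqrt{2\pi e/n})^n$. It can be covered by at most $(1+2r/a)^n$ balls of radius $a$.
- **(F2)** A set of probability $P$ under the Gaussian law $N(0,a^2I_n)$ has volume at least $P(\sqrt{2\pi}\,a)^n$.
- **(F3)** A closed half-space containing the centroid of a convex body contains at least $1/e$ of its volume [14].
- **(F4)** Centered jointly Gaussian variables $g_i$ satisfy $\Pr(|g_i|\le a_i\ \forall i)\ge\prod_i\Pr(|g_i|\le a_i)$ [15].
- **(F5)** An $m_1\times m_2$ standard Gaussian matrix has expected norm at most $\sqrt{m_1}+\sqrt{m_2}$ [16, Theorem 7.3.1].

**Lemma 1.** If all responses are $\lambda$-responses of one matrix $\Gamma\in\mathcal G_\kappa$, the estimator has at most $M$ misses. ⋄

*Proof.* Suppose that $n$ misses have occurred.

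Consider (E1). Let $\hat\Gamma_{j-1}$ be the estimate just before the $j$th miss. The recursive least squares identity reads
$$\min J_j-\min J_{j-1}=\frac{\|\hat\Gamma_{j-1}v_j-h_j\|^2}{1+v_j^\top P_{j-1}^{-1}v_j}.$$
At a miss, $h_j$ is at distance at least $\sqrt\lambda\|h_j\|$ from the ray through $d$, and this ray contains $\hat\Gamma_{j-1}v_j$. Therefore $\min J_n\ge\lambda^{3/2}\sum_j\|h_j\|^2$.

With $a=1-\lambda^{3/2}$, inequality (4) gives
$$\|a\Gamma v_j-h_j\|^2\le\lambda^{3/2}\|h_j\|^2-a(\lambda^{3/2}-\lambda^2)\|\Gamma v_j\|^2.$$
From $J_n(a\Gamma)\ge\min J_n$, we obtain $(\lambda^{3/2}-\lambda^2)\sum_j\|\Gamma v_j\|^2\le a\|\Gamma\|_F^2$. Hence
$${\rm tr}(\Gamma P_n\Gamma^\top)\le\frac{1-\lambda^2}{\lambda^{3/2}-\lambda^2}\|\Gamma\|_F^2\le4\lambda^{-3/2}\kappa^2m.$$
On the other hand, $\det(\Gamma P_n\Gamma^\top)\ge\det P_n=\lambda^{-n/2}$. The arithmetic-geometric mean inequality yields $\lambda^{-n/2}\le(4\kappa^2\lambda^{-3/2})^m$, that is, $n\le M$.

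Now consider (E2). Here $\ell'<1/m\le1/2$, so that $\ell'/2\le b^2\le1/m$ and $\sqrt{1-\lambda^2}\ge5b/4$. At a miss, $w^\top\hat\Gamma v\le0$. By (F3), the cut retains at most a fraction $1-1/e$ of the volume. The true matrix satisfies the cut with a margin:
$$w^\top\Gamma v\ge(\sqrt{1-\lambda^2}-b)\|\Gamma v\|\ge b/4.$$
Thus the final body contains $\Gamma+E$ whenever $|w^\top Ev|\le b/4$ for all $n$ cuts and all entries of $E$ have modulus at most $b/4$.

Give $E$ independent centered Gaussian entries of standard deviation $b/16$. Since $\|w\|\le2$, each of these $n+m^2$ conditions has probability at least $0.95$. By (F4), (F2) and (F1),
$$0.95^{\,n+m^2}\Big(\frac{\sqrt{2\pi}\,b}{16}\Big)^{m^2}\le\Big(1-\frac1e\Big)^n\Big(\frac{2\kappa\sqrt{2\pi e}}{\sqrt m}\Big)^{m^2}.$$
It follows that $1.5^n\le(80\kappa/\sqrt{m\ell'})^{m^2}$, and again $n\le M$. ∎

**Lemma 2.** Put $\zeta=\theta r_0\min\{1/(3\kappa),(\lambda-\sqrt\mu)/8\}$ and let $\tau\bar u\le\zeta$. Suppose that the samples read by the routine are within $\zeta$ of those of an absolutely continuous signal $\sigma$, and that the first has norm at most $r_1$. Suppose also that $\dot\sigma(t)$ is almost everywhere a $\sqrt\mu$-response of a fixed $\Gamma\in\mathcal G_\kappa$ to $u(t)$.

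Then all samples read have norm at most $2r_1$. There are at most $M$ passes with a miss, and at most $2+16\ell^{-1}\ln(r_1/r_0)$ other passes. The routine stops within time $T_1/\bar u$, where $T_1$ depends only on $m,\mu,\kappa,r_0,r_1$. ⋄

*Proof.* Consecutive samples differ by at most $2\kappa\tau\bar u+2\zeta\le\theta r_0$. A sample $s'$ taken at time $t$ after the start of a pass satisfies
$$\|s'-s-t\bar u\Gamma v\|\le\sqrt\mu\,t\bar u\|\Gamma v\|+2\zeta.\tag{8}$$
Hence the pass ends. Its last sample satisfies
$$\theta\|s\|\le\|s'-s\|\le(b+\theta)\|s\|,$$
and no sample in the pass has norm above $(1+2\theta)\|s\|$.

For the last sample, (8) now gives $(1-\sqrt\mu)t\bar u\le3\|s\|$ and $t\bar u\|\Gamma v\|\ge\theta r_0/4$. By the second inequality and the choice of $\zeta$, the right side of (8) is at most $\lambda t\bar u\|\Gamma v\|$. So $h$ is a $\lambda$-response, and Lemma 1 applies.

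Suppose that a pass is not a miss, and put $\varrho=\|s'-s\|/\|s\|\le2b$. Then
$$\|s'\|^2/\|s\|^2\le1-2b\varrho+\varrho^2=\lambda+(\varrho-b)^2\le1.$$
The pass therefore ended by the first stopping condition. Thus $b\le\varrho\le b+\theta$, and (5) gives $\|s'\|\le\lambda^{1/4}\|s\|$.

It follows that all samples have norm at most $(1+2\theta)^{M+1}r_1\le2r_1$. At the start of the $n$th pass without a miss, $r_0<\|s\|\le\lambda^{(n-2)/4}r_1$, which bounds $n$ as claimed. Adding the durations of the passes gives $T_1$. ∎

If the hypotheses of Lemma 2 hold only up to some time, its bounds hold up to that time. Indeed, the routine is causal, and one may continue $\sigma$ by $\dot\sigma=\Gamma u$ with exact samples.

*Proof of Theorem 1.* Let $\epsilon\le1$. We argue up to the first time $t^*$ at which $\|\sigma\|=8\delta$, and show that $t^*=\infty$. Up to that time, (6) gives $\|\tilde x\|\le\epsilon$ and $(z,x)\in\Omega$. On $[0,T]$ we have $u=0$ and $\|\sigma\|\le DT=\delta$, so $t^*>T$.

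Put $\eta=(\sqrt\mu-\mu)/3$. For the period starting at $kT$, let $\Gamma=\bar G(z(kT),x(kT))$. Since $\dot z$ and $\dot{\bar x}$ are bounded and $\|\tilde x\|\le\epsilon$, the state moves by $O(\epsilon)$ during the period, uniformly in $\bar u$ and $\tau$. For small $\epsilon$, therefore, $\|\bar G(z,x)-\Gamma\|\le\eta$ throughout the period.

Choose $\bar u>\max\{D/\eta,T_1/T\}$. During a run,
$$\|\dot\sigma-\Gamma u\|\le\mu\|\bar Gu\|+\eta\bar u+D\le\mu\|\Gamma u\|+3\eta\bar u\le\sqrt\mu\,\|\Gamma u\|.\tag{9}$$

With $\bar u$ fixed, the derivatives $y_i^{(\nu_i)}$ are bounded. Hence $\hat x[j]-x(j\tau)$ and $\hat x[\nu]-x(0)$ are uniformly $O(\tau)$. Continuous dependence on initial conditions, together with the uniform convergence of solutions of (2) from compact sets, gives $\sup_t\|x_r-\bar x\|\to0$ uniformly as $\tau\to0$. Choose $\tau\le\zeta/\bar u$ so small that the samples read by the routine are within $\zeta$ of those of $\sigma$.

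Note that $3\kappa\zeta\le\delta$. Suppose $\|\sigma(kT)\|\le2\delta+\zeta$, as is true for $k=1$. The first sample then has norm at most $3\delta$, and Lemma 2 applies. During the run, $\|\sigma\|\le6\delta+\zeta+2\kappa\zeta\le7\delta$. The run ends within the period, with $\|\sigma\|\le\delta+\zeta$. For the rest of the period $u=0$, so $\|\sigma\|\le2\delta+\zeta$.

By induction, $t^*=\infty$, which proves (7). Each period meets at most $M+3+16\ell^{-1}\ln3$ holds, and an interval of length $T$ meets at most two periods. ∎

*Proof of the upper bounds in Theorem 2(b).* Run the routine once, with $\sigma=x$, $r_1=1$ and $r_0=\epsilon$. Let $\Gamma=\bar G(z(0))$. Since $\|\dot z\|\le R$, inequality (9) holds on $[0,T_1/\bar u]$ when $\bar u$ is large. With $\tau\le\zeta/\bar u$, Lemma 2 gives the bound.

If $z$ is measured, replace the estimator by $v=\Gamma^{-1}d/\|\Gamma^{-1}d\|$. By (4), there are then no misses. ∎

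### C. Lower bound on the number of holds

We answer the controller's inputs while keeping a large convex set of gains consistent with all the answers. The next lemma bounds the volume lost in one answer.

Put $\gamma=\sqrt{1-\mu^2}$, $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. For $\alpha\in(0,1]$ and $\xi\in\mathbb R^{m_1}$, define
$$\mathcal B_1(\xi)=\{Y:\|\xi-Y\|^2+1\le\mu^2(\|Y\|^2+1)\},\qquad\mathcal B_2(\xi)=\{Y:\|\xi-Y\|\le\alpha\mu/2\}.$$
Both sets are closed and convex, since $\mu<1$.

**Lemma 3.** Let $Y\in\mathbb R^{m_1}$ be the image of a uniformly random point of a convex body under a surjective affine map. Some set $\mathcal B_i(\xi)$ contains $Y$ with probability at least $e^{-L}$, where one may take

(i) $L=5m_1(1+\ell)$ if $\alpha=1$;

(ii) $L=5+144m_1\gamma^2/\alpha^2$ if $\alpha\ge12\gamma$. ⋄

*Proof.* Choose $r>0$ with $\Pr(\|Y\|\le r)=2/3$. We first use Borell's argument [17]. The midpoint of a point with $\|Y\|\le r$ and a point with $\|Y\|>3r$ has $\|Y\|>r$. The Brunn–Minkowski inequality therefore gives $\frac23\Pr(\|Y\|>3r)\le\frac19$. So the shell $r\le\|Y\|\le3r$ has probability at least $1/6$.

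(i) If $r\le2/\mu$, cover the ball of radius $r$ by at most $(1+8/\mu^2)^{m_1}$ sets $\mathcal B_2(\xi)$.

If $r>2/\mu$, cover the shell by at most $(1+12/\mu)^{m_1}$ balls of radius $\mu r/2$. A shell point in the ball with center $\xi$ satisfies $\|\xi-Y\|^2+1\le\mu^2r^2/2$, so it lies in $\mathcal B_1(\xi)$.

In both cases, some set has probability at least $\frac16(\mu^2/13)^{m_1}\ge e^{-L}$.

(ii) If $r\le\alpha\mu/2$, take $\mathcal B_2(0)$. Otherwise $r>\alpha/3$, because $\gamma\le1/12$. Then $\bar r:=\sqrt{9r^2+1}\le6r/\alpha$. Put $\beta=6\gamma/\alpha\le1/2$, and let $\xi=\gamma\bar r\omega$ with $\omega$ a unit vector.

The condition $Y\in\mathcal B_1(\xi)$ reads $\|\xi\|^2+\gamma^2(\|Y\|^2+1)\le2\xi^\top Y$. On the shell, the left side is at most $2\gamma^2\bar r^2$. So the condition holds there whenever $\omega^\top Y\ge\beta\|Y\|$.

Take $\omega=g/\|g\|$ with $g$ standard Gaussian, and fix $Y$. The last inequality holds if the component of $g$ along $Y$ is at least $2\beta\sqrt{m_1}$ and the orthogonal part has squared norm at most $2m_1$. These events are independent. Their probabilities are at least $e^{-2-4m_1\beta^2}$ and $1/2$, respectively. Averaging over $\omega$ gives a $\xi$ with
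$$\Pr(Y\in\mathcal B_1(\xi))\ge\tfrac1{12}e^{-2-4m_1\beta^2}\ge e^{-L}.\qquad∎$$

**Lemma 4.** There are an integer $N\ge c\mathcal N$ and a causal rule that answers any adaptively chosen $u_1,\dots,u_N$ by vectors $h_1,\dots,h_N$ with two properties. Every $h_j$ has zero last component. For each $n\le N$, there is $\Gamma\in\mathcal G_\kappa^+$ such that $h_j$ is a $\mu$-response of $\Gamma$ to $u_j$ for all $j\le n$. ⋄

*Proof.* A first rule lasts $m-1$ rounds. It builds an isometry from the span of the queries into $e_m^\perp$ and answers exactly. At the end, the isometry extends to an element of $SO(m)$.

The second rule uses the gains
$$\Gamma=\frac32\begin{bmatrix}\frac\kappa2I&0\\0&W\end{bmatrix}\begin{bmatrix}I&X\\0&I\end{bmatrix},\qquad W\in SO(m_2),\quad X\in\mathbb R^{m_1\times m_2},\quad\|X\|\le\frac13.$$
The last factor has singular values in $[2/3,4/3]$, so $\Gamma\in\mathcal G_\kappa^+$.

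The rule keeps a convex body $K$ of candidates for $X$, initially $K_0=\{\|X\|\le1/3\}$. It also keeps a subspace $\mathcal E\subset\mathbb R^{m_2}$, initially zero. On $\mathcal E$, the map $W$ has already been defined, as an isometry onto the span of the first $\dim\mathcal E$ unit vectors.

Write a query as $u=[v;w]$. If $w=0$, give the exact answer $\frac32[\frac\kappa2v;0]$. Otherwise we may assume $\|w\|=1$ by homogeneity. Then $\Gamma u=\frac32[Y;Ww]$ with $Y=\frac\kappa2(v+Xw)$. Apply Lemma 3 with $X$ uniform on $K$, and retain only those $X$ for which $Y\in\mathcal B_i(\xi)$. Answer as follows.

- If $i=1$, answer $\frac32[\xi;0]$. By the definition of $\mathcal B_1$, this is a $\mu$-response for every retained $X$ and every orthogonal $W$.
- If $i=2$, first check whether ${\rm dist}(w,\mathcal E)>\mu/2$. If so, enlarge $\mathcal E$ by $w$ and extend $W$. Then answer $\frac32[\xi;W\Pi w]$, where $\Pi$ is the orthogonal projection onto $\mathcal E$. This is a $\mu$-response for every retained $X$ and every orthogonal extension of $W$, because $\|\xi-Y\|^2+\|w-\Pi w\|^2\le\mu^2/2$.

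As long as $\dim\mathcal E<m_2$, all answers have zero last component, and $W$ extends to an element of $SO(m_2)$.

Suppose that the $m_2$th enlargement occurs in round $n$. The unit vectors $w_1,\dots,w_{m_2}$ that caused the enlargements have determinant of modulus at least $(\mu/2)^{m_2}$. Hence the map $X\mapsto(Xw_1,\dots,Xw_{m_2})$ multiplies volume by at least $(\mu/2)^{m_1m_2}$. It sends $K$ into a product of $m_2$ balls of radius $\alpha\mu/\kappa$. By (F1),
$${\rm vol}\,K\le\Big(\frac{2\alpha}{\kappa}\sqrt{\frac{2\pi e}{m_1}}\Big)^{m_1m_2}.$$

By (F5) and Markov's inequality, a matrix with independent centered Gaussian entries of standard deviation $1/(12\sqrt{m_1})$ lies in $K_0$ with probability at least $1/2$. So (F2) gives
$${\rm vol}\,K_0\ge\Big(\frac1{24}\sqrt{\frac{2\pi}{m_1}}\Big)^{m_1m_2}.$$
Also ${\rm vol}\,K\ge e^{-nL}\,{\rm vol}\,K_0$. Together these inequalities give $nL\ge m_1m_2\ln(\kappa/(80\alpha))$. The better of the two rules thus lasts $N\ge1$ rounds, where
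$$N+1\ge\max\Big\{m,\ \frac{m_1m_2}{L}\ln\frac{\kappa}{80\alpha}\Big\}.\tag{10}$$

It remains to choose $\alpha$. If $\ell\ge10^{-7}$, take $\alpha=1$ and use Lemma 3(i). Since $m_2\ge m/3$, (10) gives
$$N\ge cm\Big(1+\frac{\ln\kappa}{1+\ell}\Big)\ge c\mathcal N.$$

If $\ell<10^{-7}$, take
$$\alpha=\max\Big\{12\sqrt{2\ell},\ \tfrac1{80}\min\{1,\sqrt{m\ell}\}\Big\}.$$
Since $\gamma^2\le2\ell$, Lemma 3(ii) applies, with $L\le C(1+m\ell)$. Moreover $80\alpha\le\min\{1,C\sqrt{m\ell}\}$. As $\kappa\ge2$, it follows that
$$\ln\frac\kappa{80\alpha}\ge\max\Big\{\ln\kappa,\ \frac12\ln\frac1{m\ell}-C\Big\}\ge c\ln\Big(\kappa+\frac1{m\ell}\Big).$$
Since $m_1m_2\ge m^2/6$, (10) again gives $N\ge c\mathcal N$. ∎

*Proof of Theorem 2(a).* We may assume $\eta\le1/2$. Apply Lemma 4 with $\mu^2$ in place of $\mu$, which changes only the constant $c$.

Feed the controller the samples of a polygonal path $x_p$ starting at $e_m$. Whenever a hold with value $u$ begins, obtain the answer $h$ and let $\dot x_p=h$ during that hold. Continue for $N$ holds, or forever if one of them does not end. The last component of $x_p$ stays equal to $1$. Let $\Gamma$ be the matrix provided by Lemma 4, and choose $\|z(0)\|\le R$ with $\bar G(z(0))=\Gamma$.

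We now produce the same samples from a smooth gain. On each of these holds with $u\ne0$, put
$$\Delta(t)=\frac{(h-\Gamma u)(\Gamma u)^\top}{\|\Gamma u\|^2},$$
and put $\Delta(t)=0$ elsewhere. Then $\|\Delta(t)\|\le\mu^2$. Let $\psi$ be a smooth $\tau$-periodic function with mean $1$ and values in $[0,1/\mu]$, vanishing near the multiples of $\tau$. It can be chosen with $\int_0^\tau|\psi-1|$ arbitrarily small. The gain
$$G(z,x,t)=\big(I+\psi(t)\Delta(t)\big)\bar G(z)$$
is admissible.

With $z\equiv z(0)$ and the same inputs, $\dot x=h+(\psi-1)(h-\Gamma u)$. Thus $x=x_p$ at every sampling time. Only finitely many pairs $(u,h)$ occur, so $\psi$ can be chosen to give $\|x-x_p\|\le\eta$ between samples as well. Then $\|x\|\ge1/2$, and the constant $z$ does solve (3). By uniqueness, this is the closed-loop solution during these holds. ∎

*Proof of the lower bounds in Theorem 2(b) and (c).* We need one more answering rule. Fix a target point $x^\circ\ne e_m$. Take $z(0)=0$, so that $z\equiv0$ and $\Gamma=I$, and let $\varphi=\arcsin\mu^2$.

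At the start of a hold, answer $h=u$ if $u=0$ or if $u$ makes an angle of at least $\varphi$ with $x^\circ-x_p$. Otherwise, rotate $u$ by $\varphi$ away from $x^\circ-x_p$, in a plane containing both, and multiply by $\cos\varphi$. In either case $\|h-u\|\le\mu^2\|u\|$. During the hold, the distance from $x_p$ to $x^\circ$ stays at least $\mu^2$ times its value at the start.

The smoothing above applies to this rule too. For any $n$ and $\eta>0$, it gives an admissible $G$ for which
$$\|x(t)-x^\circ\|\ge\mu^{2n}\|e_m-x^\circ\|-\eta\tag{11}$$
throughout the first $n$ holds. This remains true if the controller measures $z$.

For (b), take $x^\circ=0$ and let $\eta\to0$ in (11). This gives $N^*(\epsilon)\ge\ln(1/\epsilon)/(2\ell)$, and at least one hold is needed in any case. When $z$ is not measured, part (a) with $\eta<1-\epsilon$ also gives $N^*(\epsilon)\ge c\mathcal N$.

For (c), take $x^\circ=\bar x(4\epsilon)=e^{-4\epsilon}e_m$. Since $\epsilon\le1/10$, this point is at distance at least $3\epsilon$ from $e_m$. By (7), $y_m(4\epsilon)\le1-2\epsilon$, so part (a) forces at least $c\mathcal N$ holds. Likewise, (11) forces at least $(\ln3)/(2\ell)$ holds. The larger of these two bounds is at least half their sum. ∎

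**Remark 2.** The rate of variation of the gains above depends on the controller. Assumption 3 permits this, but the lower bounds are not claimed when a rate bound is known in advance.

Time variation is not the only source of the difficulty. If repeated inputs receive repeated answers, the answers in part (a) are values of a static map $H(u)=\Gamma u+\sum_j\psi_j(u)\Delta_j\Gamma u$. Here $\Delta_j$ is the value of $\Delta$ for the $j$th distinct input, and the $\psi_j$ are smooth $[0,1]$-valued bump functions with disjoint supports, equal to $1$ at those inputs. So (a) also holds for $\dot x=H(u)$, where $H$ is unknown and smooth and $\|H(u)-\Gamma u\|\le\mu\|\Gamma u\|$ for some unknown $\Gamma\in\mathcal G_\kappa^+$. ⋄

## IV. Example

In this section we show that the controller of [3] cannot serve in place of the one in Theorem 1. Let $Q(\cdot)$ denote planar rotation, and let $\vartheta$ be smooth with $\vartheta(0)=0$ and $\vartheta(z)=\pi$ for $z\ge1$. Consider
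$$\dot z=-z,\qquad\dot x=F(x)+Q(\vartheta(z))u,\qquad y=x\in\mathbb R^2,\qquad F(x)=[x_1^3;0].$$
Take $\bar G=G=Q(\vartheta(z))$ and $U_r=-\bar G^{-1}(\bar z)(F(\bar x)+\bar x)$. Assumptions 1–3 hold for every $\mu\in(0,1)$.

For this plant, the controller of [3] with filter coefficients $a_{11}=a_{21}=a>0$ is
$$\dot{\bar z}=-\bar z,\qquad\tau\dot q=a(y-q),\qquad\tau\dot p=a(\bar G(\bar z)u-p),$$
$$u=\bar G^{-1}(\bar z)\,\Phi\big(p-\dot q+F(\phi(q))\big)+U_r(\bar z,\phi(q)).$$
Here $\tau$ is the filter time constant. Let $\phi$ and $\Phi$ be componentwise saturations of any levels. Their components are bounded, continuously differentiable, zero at the origin, and of slope between $0$ and $1$.

Start from $z(0)=2$, $\bar z(0)=0$, $x(0)=q(0)=[1;0]$ and $p(0)=0$. For $t\le\ln2$, we have $G=-I$ and $\bar G(\bar z)=I$. The variable $\eta=p_1-\dot q_1$ satisfies $\eta(0)=0$, and
$$\dot x_1=x_1^3-u_1,\qquad\tau\dot\eta=a(-\eta+2u_1-x_1^3),$$
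$$u_1=\Phi_1\big(\eta+\phi_1(q_1)^3\big)-\phi_1(q_1)^3-\phi_1(q_1).$$

As long as $x_1$ remains positive, so does $q_1$. Then $\eta\le0$ implies $u_1\le0$, and $\eta=0$ implies $\dot\eta<0$. Hence $\eta$ stays nonpositive and $\dot x_1\ge x_1^3$. The solution escapes to infinity by time $1/2<\ln2$, for every $\tau>0$.

Theorem 1 of [3] is therefore false as stated. The step that fails is Lemma 3 there, which applies Assumption 3 to $G(z,x,t)\bar G^{-1}(\bar z,x)$ although $\bar z$ need not be close to $z$. This objection does not arise when $\bar G$ is independent of $z$. Theorem 1 of the present paper does apply to the example.

## V. Conclusions

We have determined, up to absolute constants, the worst-case number of input updates that a deterministic digital controller needs when the nominal gain depends on an unmeasured state and the relative uncertainty has no known rate bound. The additional cost is $\mathcal N$. It is attained by weighted least squares when $m\ell\ge4$, and by centroid cuts otherwise. The proposed controller uses fast exact sampling and large inputs, and its computational cost has not been optimized. Randomized controllers, measurement noise of fixed size, and uncertainty with a known rate bound remain to be studied.

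## References

[1] J. Back and H. Shim, "An inner-loop controller guaranteeing robust transient performance for uncertain MIMO nonlinear systems," *IEEE Trans. Automat. Contr.*, vol. 54, no. 7, pp. 1601–1607, 2009.

[2] L. Wang, A. Isidori, and H. Su, "Output feedback stabilization of nonlinear MIMO systems having uncertain high-frequency gain matrix," *Systems & Control Letters*, vol. 83, pp. 1–8, 2015.

[3] W. Ha and J. Back, "An output feedback stabilizer for MIMO nonlinear systems with uncertain input gain: Nonlinear nominal model," arXiv:1903.07290, 2019.

[4] B. Mårtensson, "The unmixing problem," *IMA J. Math. Control Inform.*, vol. 8, 1991.

[5] P. V. Zhivoglyadov, R. H. Middleton, and M. Fu, "Localization based switching adaptive control for time-varying discrete-time systems," *IEEE Trans. Automat. Contr.*, vol. 45, no. 4, 2000.

[6] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Proc. AISTATS*, 2021, arXiv:2103.11055.

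[7] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. COLT*, 2021, arXiv:2007.06650.

[8] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," in *Proc. COLT*, 2026, arXiv:2602.04842.

[9] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, vol. 34, no. 3, 2005.

[10] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Doklady*, vol. 6, 1965.

[11] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. COLT*, 2022, arXiv:2203.15260.

[12] M. Blanchard, J. Zhang, and P. Jaillet, "Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal," in *Proc. COLT*, 2023.

[13] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice-Hall, 2002.

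[14] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[15] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.
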